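\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\AMSE}{\mathrm{AMSE}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\hlam}{\widehat{\lambda}}

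\begin{document}

\begin{frontmatter}

\title{A short proof of root-$n$ consistency for quadratic inference with dense functional responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guha Niyogi and Zhong estimate the coefficients of a constant linear effects model by a quadratic inference function built from kernel estimates of the error eigen-functions. Their main theorem says that the scores have asymptotic mean square error of order $1/n$ and that the estimator is $\sqrt n$-consistent. We give a short, self-contained proof. An exact identity replaces the perturbation series for the eigen-functions, and one leave-one-out bound controls its remainder. No convergence rate for functional principal components is quoted, and no condition on the decay of the eigen-components is needed. The proof applies to the global minimizer, and the number of measurements per curve may diverge at any rate. It also gives asymptotic normality, with a corrected covariance matrix.
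\end{abstract}

\begin{keyword}
Functional Principal Component Analysis\sep Hoeffding Decomposition\sep Leave-One-Out Methods\sep Quadratic Inference.
\MSC[2020] Primary 62G20 \sep Secondary 62R10
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Repeated measurements on one subject are correlated, and a regression estimator gains precision by using that correlation. The generalized estimating equations of \citet{liang1986} do so through a working correlation matrix. The quadratic inference function (QIF) of \citet{qu2000} forms one score for each of several basis matrices and combines the scores by the continuously updated generalized method of moments \citep{hansen1982,hansen1996}. The covariance can also be estimated non-parametrically, as in \citet{li2011} and \citet{cheng2016}. For dense functional responses, \citet{gz2024} build the basis matrices from the eigen-functions of a local linear covariance estimator. Their Theorem 1 bounds the asymptotic mean square error (AMSE) of the scores and concludes that the estimator is $\sqrt n$-consistent. Their Theorem 2 gives a normal limit.

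The difficulty is that the estimated eigen-functions may converge more slowly than $n^{-1/2}$, and that they are evaluated at the same data that produced them. The proof in \cite{gz2024}, the only one known to us, expands each eigen-function in an infinite perturbation series. It bounds the resulting single and double sums under spacing and decay conditions. It also imports two almost sure rates from \citet{lihsing2010}, whose proofs are long in their own right. This raises a question: \textit{can the theorem be proved without expanding the estimated eigen-functions?}

We show that it can. Each score is a bilinear form evaluated at $(\hphi_k,\hphi_k)$, and the eigen-equation expresses $\hphi_k$ exactly as an integral of sections of the estimated covariance $\widehat R$. By the Cauchy--Schwarz inequality it is enough to bound the form on these sections. Given the time-points, $\widehat R$ is a sum of independent contributions, one from each subject. What remains is a second-moment bound for a sum of terms that each involve at most three subjects.

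This route has three advantages. First, it uses only textbook inequalities and limit theorems; everything needed about the smoother is proved here. Second, the bound on the scores involves no eigen-gaps. Third, the argument locates the global minimizer of the QIF over $\mathbb R^p$, whereas the proof in \cite{gz2024} produces a local one. For criteria of this type the two can differ \citep{moreira2026}.

The individual tools are known. The eigen-equation is used to pass from $L^2$ to stronger norms by \citet{lihsing2010} and \citet{holzmann2026}. Leave-one-out stability \citep{bousquet2002} is used in place of sample splitting by \citet{chen2022}, and the decomposition in our Lemma~\ref{lem:key} follows theirs. Lemma~\ref{lem:orth} is a standard consequence of the Hoeffding decomposition \citep{hoeffding1948,efron1981}. We treat the smoother through its weights, as in \citet{tsybakov2009}, and the last step towards normality is that of \citet{pakes1989}. Our contribution is to apply the eigen-equation before leaving a subject out, so that stability is needed only for a linear statistic.

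Section~\ref{sec:model} describes the model and the estimator. Section~\ref{sec:asymptotics} states the theorems and compares them with the statements in \cite{gz2024}. Section~\ref{sec:discussion} concludes, and the Appendix contains the proofs.

\section{Model and estimation procedure}
\label{sec:model}

\subsection{Basic model}

Let $(\bx_i,e_i)$, $i\ge1$, be i.i.d.\ measurable processes on $[0,1]$ with values in $\mathbb R^p\times\mathbb R$. For $s,t\in[0,1]$, let
\begin{equation}
\label{eq:model}
y_i(t)=\bx_i(t)^\tp\bbeta_0+e_i(t),\qquad \E\{e_i(t)\}=0,\qquad \E\{\bx_i(s)e_i(t)\}=0.
\end{equation}
The last identity holds when $\bx_i^\tp\bbeta_0$ is the conditional mean of the response curve, and it is used in Lemmas 5 and 6 of \cite{gz2024}. The covariance $R(s,t)=\E\{e_i(s)e_i(t)\}$ defines an integral operator $\sF$ on $L^2[0,1]$, with eigen-values $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigen-functions $\phi_k$.

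Subject $i\le n$ is observed at time-points $T_{i1},\dots,T_{im_i}$, where $m_i\ge2$ is non-random and may depend on $n$. The $T_{ij}$, called the design, are i.i.d.\ with density $f$ and independent of the curves. Write
\[
\langle u,v\rangle_i=m_i^{-1}\sum_{j=1}^{m_i}u(T_{ij})v(T_{ij}),\qquad [u,v]=\int_0^1u(t)v(t)f(t)\,dt .
\]

\subsection{The quadratic inference function}

Given estimates $\hphi_1,\dots,\hphi_{\kappa_0}$, the scores of \cite{gz2024} are
\[
\bg_i^{(k)}(\bbeta)=\langle\bx_i,\hphi_k\rangle_i\,\langle y_i-\bx_i^\tp\bbeta,\hphi_k\rangle_i,\qquad k=1,\dots,\kappa_0 .
\]
Stack them into $\bg_i(\bbeta)\in\mathbb R^{p\kappa_0}$, and let a bar denote the average over $i\le n$. The estimator $\widehat\bbeta$ minimizes
\[
\sQ(\bbeta)=n\,\bar\bg(\bbeta)^\tp\widehat\bC(\bbeta)^{-1}\bar\bg(\bbeta),\qquad
\widehat\bC(\bbeta)=n^{-1}\sum_{i=1}^n\bg_i(\bbeta)\bg_i(\bbeta)^\tp .
\]
We put $\sQ(\bbeta)=\infty$ when $\widehat\bC(\bbeta)$ is singular.

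\subsection{Estimation of the eigen-functions}

Let $N_i=m_i(m_i-1)$ and $K_h(u)=K(u/h)/h$. The estimate $\widehat R(s,t)$ is the intercept $a_0$ in the minimizer of
\begin{equation}
\label{eq:smoother}
\sum_{i=1}^n\frac1{nN_i}\sum_{j\ne l}\{e_i(T_{ij})e_i(T_{il})-a_0-b_1(T_{ij}-s)-b_2(T_{il}-t)\}^2K_h(T_{ij}-s)K_h(T_{il}-t).
\end{equation}
This kernel is symmetric. Let $\hlam_k$ be the $k$th largest positive eigen-value of its operator, or zero if there are fewer than $k$, and let $\hphi_k$ be a corresponding unit eigen-function. An eigen-function with a positive eigen-value is defined at every point by its eigen-equation. Thus
\begin{equation}
\label{eq:eigen}
\hphi_k(t)=\hlam_k^{-1}\int_0^1\widehat R(s,t)\hphi_k(s)\,ds ,
\end{equation}
and similarly for $\phi_k$. As in the proofs of \cite{gz2024}, the errors themselves appear in \eqref{eq:smoother}. Remark~\ref{rem:resid} covers residuals.

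\section{Asymptotic properties}
\label{sec:asymptotics}

We write $|\cdot|$ for the Euclidean norm and $\E(Y;\Omega)$ for $\E(Y\mathbf 1_\Omega)$. The sign $\lesssim$ denotes an inequality for large $n$, up to a non-random constant that does not depend on $n$, $i$, $s$ or $t$. Put
\[
m=\min_{i\le n}m_i,\qquad S_i=\sup_t\{|\bx_i(t)|+|e_i(t)|\},\qquad \bM_{ik}=[\bx_i,\phi_k],\qquad \eta_{ik}=[e_i,\phi_k].
\]
Stacking over $k\le\kappa_0$, let $\bg_i^0$ have blocks $\bM_{ik}\eta_{ik}$, and let the $p\kappa_0\times p$ matrix $\bG$ have blocks $\E(\bM_{1k}\bM_{1k}^\tp)$. Let $\bC_0=\E(\bg_1^0\bg_1^{0\tp})$.

The AMSE is not formally defined in \cite{gz2024}. Some exceptional event must be excluded, because with positive probability a window in \eqref{eq:smoother} is empty. We say that \emph{$\AMSE(Y_n)=O(a_n)$ almost surely} if $\E(|Y_n|^2;\Omega_n)\lesssim a_n$ for events $\Omega_n$ that, with probability one, occur for all large $n$. The other usual meaning, the mean square of the leading term, is covered by \eqref{eq:expansion} below.

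We use the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item $K$ is a bounded symmetric density on $[-1,1]$ and is bounded away from zero on some interval.
\item $f$ is bounded, and bounded away from zero, on $[0,1]$.
\item $R$ is Lipschitz on $[0,1]^2$.
\item $\E S_1^\gamma<\infty$ for some $\gamma>4$.
\item $m\to\infty$ and $\delta_n:=h+\rho_n\sqrt{\log n}\to0$, where $\rho_n=n^{2/\gamma-1/2}/h$.
\item $\lambda_1>\cdots>\lambda_{\kappa_0+1}$.
\item $\bC_0$ is invertible.
\end{enumerate}

\begin{remark}
\label{rem:conditions}
These correspond, in order, to Conditions (C1)--(C7) of \cite{gz2024}, where $m_i\asymp n^a$ for some $a>0$. Conditions (C2)--(C4) imply (A2)--(A4) directly. With $\theta_n=n^{2/\gamma-1/2}$, Condition (C5) gives $h\to0$ and $\theta_n\lesssim h(h+1/m)$. Considering $h\ge\theta_n^{1/2}$ and $h<\theta_n^{1/2}$ separately, we get $\rho_n\lesssim\theta_n^{1/2}+1/m$, and (A5) follows. The spacing part of (C6) makes all eigen-values distinct and positive, which is all that we use from (C6). Condition (C7) asks that $\widehat\bC(\bbeta_0)$ have an invertible limit, and \ref{app:thm1} identifies this limit as $\bC_0$.

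As printed, (C1) asks only for a symmetric density on $[-1,1]$. That alone does not define $\widehat R$: if $K$ lives on a closed nowhere dense set, all weights in \eqref{eq:smoother} vanish for $s$ in a dense open set. The proof in \cite{gz2024} invokes Theorem 3.3 of \cite{lihsing2010}, which assumes that $K$ has bounded variation. Every such $K$ satisfies (A1), since it is bounded and is positive at some point of continuity.
\end{remark}

The first theorem bounds the scores and gives the rate of the estimator.

\begin{theorem}
\label{thm:main}
Assume (A1)--(A5).
\begin{enumerate}[label=(\alph*)]
\item There are events $\Omega_n$, occurring for all large $n$ with probability one, such that for every sequence $\kappa_0=\kappa_0(n)$ with $\delta_n=o(\lambda_{\kappa_0})$,
\begin{equation}
\label{eq:main}
\E\Big\{\max_{k\le\kappa_0}|\bar\bg^{(k)}(\bbeta_0)|^2;\Omega_n\Big\}\lesssim n^{-1}+n^{-1}\lambda_{\kappa_0}^{-4}(\delta_n^2+m^{-1}).
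\end{equation}
In particular, $\AMSE\{\bar\bg^{(k)}(\bbeta_0)\}=O(n^{-1})$ almost surely for each $k$ with $\lambda_k>0$.
\item Let $\kappa_0$ be fixed, and assume (A6) and (A7). With probability tending to one, $\sQ$ attains its minimum over $\mathbb R^p$. Any minimizer satisfies $|\widehat\bbeta-\bbeta_0|=O_P(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The second theorem shows that estimating the eigen-functions has no first-order effect.

\begin{theorem}
\label{thm:normal}
Let $\kappa_0$ be fixed, and assume (A1)--(A6). Then
\begin{equation}
\label{eq:expansion}
\bar\bg(\bbeta_0)=n^{-1}\sum_{i=1}^n\bg_i^0+o_P(n^{-1/2}).
\end{equation}
If (A7) also holds, then $\sqrt n(\widehat\bbeta-\bbeta_0)\xrightarrow{d}N(0,\bSigma)$, where $\bSigma=(\bG^\tp\bC_0^{-1}\bG)^{-1}$.
\end{theorem}

\begin{remark}
\label{rem:recover}
Theorem 1 of \cite{gz2024} makes three assertions. Under (C1)--(C6), the AMSE of each $\bar\bg^{(k)}(\bbeta_0)$ is $O\{n^{-1}+n^{-1}\kappa_0^{3-\tau}\mathcal R_n(h)\}$ for an explicit $\mathcal R_n(h)\ge0$. Under a further Condition (C8) on $h$ and $\kappa_0$, it is $O(n^{-1})$. Under (C7) as well, $\widehat\bbeta$ is $\sqrt n$-consistent. Since $\bar\bg^{(k)}$ does not depend on $\kappa_0$, Theorem~\ref{thm:main}(a) gives the first two assertions for each $k$, whatever $\kappa_0$ is. Theorem~\ref{thm:main}(b) gives the third, because the convergence of $\widehat\bC(\bbeta_0)$ to a matrix in (C7) fixes its dimension. Condition (C8) is not needed.
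\end{remark}

\begin{remark}
\label{rem:kappa}
The notation of \cite{gz2024} may suggest a further claim, uniform over $k\le\kappa_0\to\infty$. Its hypotheses do not support such a claim, for two reasons.

First, (C8) allows no growth. It requires $\kappa_0=O(n^{c/(3-\tau)})$ for a specified $c>0$, where $\lambda_r$ is regularly varying with index $-\tau_1$ and $\tau>\tau_1$. The bounded second derivatives in (C3) give $\E\{e_1(s)-e_1(t)\}^2\lesssim(s-t)^2$. Projecting $e_1$ on step functions with $r$ equal steps therefore leaves a mean square error $O(r^{-2})$. By the optimality of principal components, $r\lambda_{2r}\le\sum_{k>r}\lambda_k=O(r^{-2})$, an estimate of classical type \citep{reade1984}. Hence $\tau>\tau_1\ge3$, and the exponent in (C8) is negative.

Second, with no restriction on $\kappa_0$ a uniform bound is false. Take the uniform kernel and put $n_*=\sum_im_i$. The points $T_{ij}\pm h$ cut $[0,1]$ into at most $2n_*+1$ intervals, and $\widehat R$ is affine on the product of any two. So $\hlam_k=0$ for $k=4n_*+3$. Any smooth unit function that is orthogonal to $1$ and $t$, and is supported close enough to $T_{11}$, may then serve as $\hphi_k$. For such a choice,
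$\bar\bg^{(k)}(\bbeta_0)=n^{-1}m_1^{-2}\hphi_k(T_{11})^2\bx_1(T_{11})e_1(T_{11})$,
which can be arbitrarily large when $\bx_1(T_{11})e_1(T_{11})\ne0$.

Inequality \eqref{eq:main} supplies a valid uniform version. The order $n^{-1}$ holds uniformly over $k\le\kappa_0$ whenever $\delta_n+m^{-1/2}\lesssim\lambda_{\kappa_0}^2$.
\end{remark}

\begin{remark}
\label{rem:variance}
The sandwich matrix in Theorem 2 of \cite{gz2024} has the derivative of the $i$th subject's score where its mean $\bG$ should appear. After this replacement it reduces to $\bSigma$, but otherwise the two differ. For example, let $p=\kappa_0=1$, and let $\bM_{11}$ and $\eta_{11}$ be independent standard normal variables. Then $\bSigma=1$, while the formula in \cite{gz2024} gives $\E\bM_{11}^6/(\E\bM_{11}^4)^2=5/3$. As a numerical check, take the model behind their Table 1, with $\kappa_0=1$ and $n=300$. The standard deviation of $\widehat\beta_1$ is $0.0309$ by Theorem~\ref{thm:normal} and $0.0378$ by their formula. Their simulation, run on an equispaced grid, reports $0.0309$.
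\end{remark}

\begin{remark}
\label{rem:resid}
Suppose that \eqref{eq:smoother} is applied to the residuals $y_i-\bx_i^\tp\widetilde\bbeta$, where $\widetilde\bbeta$ is any consistent estimator. Choose $r_n\downarrow0$ with $P(|\widetilde\bbeta-\bbeta_0|\le r_n)\to1$. Both theorems remain true with $\delta_n+r_n^2$ in place of $\delta_n$, the events $\Omega_n$ now having probability tending to one. The proof is in \ref{app:resid}.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The scores have mean zero whichever fixed functions are used in place of the eigen-functions. Smoothing bias therefore does no harm, which explains why no undersmoothing is needed. The only obstacle is the effect of a subject on its own score through $\widehat R$. This effect is of order $\rho_n/\sqrt n$, and (A5) makes it negligible. Since a Lipschitz covariance suffices, the results cover Brownian and Ornstein--Uhlenbeck errors, whose covariances are not twice differentiable.

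We make no claim about $\widehat\bbeta$ when $\kappa_0\to\infty$. Bessel's inequality bounds the trace of $\bC_0$ uniformly in $\kappa_0$, so its smallest eigen-value would tend to zero. A quantitative replacement for (A7) would then be required.

\appendix

\section{Preliminary notation and standard inequalities}
\label{app:prelim}

For functions on $[0,1]$ or $[0,1]^2$, $\|\cdot\|$ is the $L^2$ norm. Put $\|u\|_0=\|u\|$ and $\|u\|_i=\langle u,u\rangle_i^{1/2}$ for $1\le i\le n$. For a kernel $U$, write $U_s=U(s,\cdot)$. Let $\E_T$ denote expectation given the design, and let $\|Y\|_{T,q}=(\E_T|Y|^q)^{1/q}$. We use three standard inequalities.
\begin{itemize}
\item \emph{Chernoff} \citep{hoeffding1963}. The average of $n$ independent $[0,1]$-valued variables with mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most $2\exp(-n\mu/8)$.
\item \emph{Hoeffding} \citep{hoeffding1963}. If the $Y_i$ are independent and $|Y_i|\le c_i$, then $Y=\sum_i(Y_i-\E Y_i)$ satisfies $P(|Y|>u)\le2\exp\{-u^2/(2\sum_ic_i^2)\}$. On integrating, $(\E|Y|^q)^{1/q}$ is at most an absolute constant times $(q\sum_ic_i^2)^{1/2}$ for $q\ge1$.
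\item \emph{Weyl} \citep[Chapter 9]{birman1987}. For every $k$, $|\hlam_k-\lambda_k|\le\|\widehat R-R\|$.
\end{itemize}

Define the $\mathbb R^p$-valued bilinear forms
\[
Z_i(u,v)=\langle\bx_i,u\rangle_i\langle e_i,v\rangle_i,\qquad Z_i^0(u,v)=[\bx_i,u]\,[e_i,v],
\]
and let $Z$ and $Z^0$ be their averages over $i\le n$. Thus $\bar\bg^{(k)}(\bbeta_0)=Z(\hphi_k,\hphi_k)$. The kernel of $Z^0$ is $H(s,t)=n^{-1}\sum_i\bx_i(s)e_i(t)f(s)f(t)$, an average of centered i.i.d.\ terms by \eqref{eq:model}. Hence
\begin{equation}
\label{eq:H}
|Z^0(u,v)|\le\|H\|\,\|u\|\,\|v\|,\qquad \E\|H\|^2\lesssim n^{-1}.
\end{equation}
For a fixed bounded function $u$, the formula for the variance of a sample mean gives
\begin{equation}
\label{eq:sampling}
\E\big\{|\langle\bx_i,u\rangle_i-[\bx_i,u]|^2+|\langle e_i,u\rangle_i-[e_i,u]|^2\,\big|\,\bx_i,e_i\big\}\le m^{-1}S_i^2\sup|u|^2 .
\end{equation}

\section{Auxiliary lemmas}
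\label{app:lemmas}

Conditions (A1)--(A5) are in force from now on. The first two lemmas concern the smoother.

\begin{lemma}
\label{lem:weights}
There are events $\sE_n$, determined by the design, with $\sum_nP(\sE_n^c)<\infty$, on which
$\widehat R(s,t)=\sum_i\sum_{j\ne l}w_{ijl}(s,t)e_i(T_{ij})e_i(T_{il})$ for all $s,t$. The weights depend only on the design, sum to one, and vanish unless $|T_{ij}-s|\le h$ and $|T_{il}-t|\le h$. Moreover, $w_i=\sum_{j\ne l}|w_{ijl}|$ satisfies
\begin{equation}
\label{eq:weights}
w_i(s,t)\lesssim(nh^2)^{-1},\qquad \sum_i\sup_tw_i(s,t)\lesssim h^{-1},\qquad \sum_iw_i(s,t)\lesssim1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu_i$ be the uniform distribution on the $N_i$ pairs $(T_{ij},T_{il})$, $j\ne l$, and let $\bar\nu=n^{-1}\sum_i\nu_i$. Take an interval $J\subset[0,1]$, of length $\ell>0$, on which $K$ is bounded away from zero. Cut $[0,1]^2$ into $L^2$ equal square cells, where $L=\lceil4/(\ell h)\rceil$. For each cell $\Gamma$, the variables $\nu_i(\Gamma)\in[0,1]$ are independent, with a common mean of order $h^2$. Let $\sE_n$ be the event that every $\bar\nu(\Gamma)$ is within a factor two of its mean. By (A5), $nh^2\ge n^{4/\gamma}$ for large $n$, so Chernoff's inequality makes $P(\sE_n^c)$ summable.

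Fix $s,t$. Put $\bz(u,u')=(1,(u-s)/h,(u'-t)/h)^\tp$, $\omega(u,u')=K_h(u-s)K_h(u'-t)$ and $\bW=\int\omega\bz\bz^\tp d\bar\nu$. For $h\le1/2$, one of the intervals $s\pm hJ$ lies in $[0,1]$, and likewise for $t$. Hence $\omega\gtrsim h^{-2}$ on some $3\times3$ block of cells. Given $\bv=(v_0,v_1,v_2)^\tp$, let $\alpha$ be the value of the affine function $\bv^\tp\bz$ at the center of the block. On a corner cell chosen according to the signs of $\alpha,v_1,v_2$,
\[
|\bv^\tp\bz|\ge|\alpha|+(|v_1|+|v_2|)/(2Lh)\gtrsim|\bv|,
\]
because $|v_0|\le|\alpha|+|v_1|+|v_2|$. So $\bv^\tp\bW\bv\gtrsim|\bv|^2$ on $\sE_n$.

The normal equations now give $w_{ijl}=(nN_i)^{-1}(1,0,0)\bW^{-1}(\omega\bz)(T_{ij},T_{il})$. These weights sum to one, since $\int\omega\bz\,d\bar\nu$ is the first column of $\bW$. With $I_s=[s-h,s+h]$, they satisfy $w_i(s,t)\lesssim(nh^2)^{-1}\nu_i(I_s\times I_t)$. The bounds \eqref{eq:weights} follow from $\nu_i\le1$, $\bar\nu(I_s\times[0,1])\lesssim h$ and $\bar\nu(I_s\times I_t)\lesssim h^2$.
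\end{proof}

On $\sE_n$, define the truncated smoother
\begin{equation}
\label{eq:U}
U=\sum_{i=1}^nU^{(i)},\qquad U^{(i)}(s,t)=\mathbf 1(S_i\le n^{1/\gamma})\sum_{j\ne l}w_{ijl}(s,t)e_i(T_{ij})e_i(T_{il}).
\end{equation}
Given the design, the $U^{(i)}$ are independent and $|U^{(i)}|\le n^{2/\gamma}w_i$.

\begin{lemma}
\label{lem:cov}
On $\sE_n$, $\|U(s,t)-R(s,t)\|_{T,4}\lesssim\delta_n$. There are also a constant $c_1$ and events $\Omega_n\subset\sE_n$, occurring for all large $n$ with probability one, on which
\begin{equation}
\label{eq:Omega}
\widehat R=U\qquad\text{and}\qquad\max_{0\le i\le n}\int_0^1\|U_s-R_s\|_i^2\,ds\le c_1^2\delta_n^2 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weights} and (A3),
$|\E_TU-R|\lesssim h+\E(S_1^2;S_1>n^{1/\gamma})\lesssim h+n^{2/\gamma-1}\lesssim\delta_n$.
By \eqref{eq:weights}, $\sum_i(n^{2/\gamma}w_i)^2\lesssim\rho_n^2$. Hoeffding's inequality with $q=\log n$ therefore gives $\|U(s,t)-R(s,t)\|_{T,q}\le c\delta_n$ for a constant $c$. This proves the first claim.

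Each integral in \eqref{eq:Omega} averages $(U-R)^2$ over a probability measure determined by the design. By Jensen's inequality, its square root has $\|\cdot\|_{T,q}$ norm at most $c\delta_n$. Take $c_1=c\exp(3)$. By Markov's inequality, the bound in \eqref{eq:Omega} fails with conditional probability at most $(n+1)n^{-3}$, which is summable. Finally, $\sum_iP(S_i^\gamma>i)<\infty$, so almost surely $\max_{i\le n}S_i\le n^{1/\gamma}$ for all large $n$. The Borel--Cantelli lemma completes the proof.
\end{proof}

The next two lemmas handle the dependence between $\widehat R$ and the scores.

\begin{lemma}
\label{lem:orth}
Let $X_1,\dots,X_n$ be independent. Suppose that each random vector $F_i$ is a finite sum of square-integrable terms, each depending on at most $d$ of the $X_r$, and that $\E(F_i\mid X_r,\,r\ne i)=0$. Then $\E|\sum_iF_i|^2\le d\sum_i\E|F_i|^2$.
\end{lemma}

\begin{proof}
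Let $E_r$ integrate out $X_r$. The $E_r$ are commuting orthogonal projections in $L^2$. So the operators $\Pi_A=\prod_{r\in A}(I-E_r)\prod_{r\notin A}E_r$, for $A\subset\{1,\dots,n\}$, are mutually orthogonal projections that sum to the identity. By assumption, $\Pi_AF_i=0$ unless $i\in A$ and $|A|\le d$. Therefore
\[
\E\Big|\sum_iF_i\Big|^2=\sum_{|A|\le d}\E\Big|\sum_{i\in A}\Pi_AF_i\Big|^2\le d\sum_i\sum_A\E|\Pi_AF_i|^2=d\sum_i\E|F_i|^2.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:key}
Let $D(s,t)=Z(U_s,U_t)-Z^0(R_s,R_t)$. Then $\E(\|D\|^2;\sE_n)\lesssim n^{-1}(\delta_n^2+m^{-1})$.
\end{lemma}

\begin{proof}
Fix $s,t$ and a design in $\sE_n$. For a random function $u$, put $\|u\|_*=\sup_{t'}\|u(t')\|_{T,4}$. Suppose that $|u|\le\tilde u$ and $|v|\le\tilde v$, where $\tilde u$ and $\tilde v$ do not involve $(\bx_i,e_i)$. Then $|Z_i(u,v)|\le S_i^2\langle1,\tilde u\rangle_i\langle1,\tilde v\rangle_i$. By independence and the Cauchy--Schwarz and Minkowski inequalities,
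\begin{equation}
\label{eq:product}
\|Z_i(u,v)\|_{T,2}\lesssim\|\tilde u\|_*\|\tilde v\|_* .
\end{equation}

Leave out subject $i$ by setting $A_i=U_s-U_s^{(i)}$ and $B_i=U_t-U_t^{(i)}$. The two omitted functions are bounded by the constant $\alpha_i=n^{2/\gamma}\sup_{t'}\{w_i(s,t')+w_i(t,t')\}$. By \eqref{eq:weights}, $\alpha_i\lesssim\rho_n^2\lesssim\delta_n$ and $\sum_i\alpha_i\lesssim\sqrt n\,\rho_n$. Lemma~\ref{lem:cov} then gives $\|A_i-R_s\|_*+\|B_i-R_t\|_*\lesssim\delta_n$, and in particular $\|A_i\|_*+\|B_i\|_*\lesssim1$. Write
\[
nD(s,t)=\sum_i\{Z_i(U_s,U_t)-Z_i(A_i,B_i)\}+\sum_iF_i,\qquad F_i=Z_i(A_i,B_i)-Z_i^0(R_s,R_t).
\]

The $i$th term of the first sum is $Z_i(U_s^{(i)},B_i)+Z_i(A_i,U_t^{(i)})+Z_i(U_s^{(i)},U_t^{(i)})$. By \eqref{eq:product}, its $\|\cdot\|_{T,2}$ norm is $\lesssim\alpha_i$. So the first sum has norm $\lesssim\sqrt n\,\rho_n\le\sqrt n\,\delta_n$.

By \eqref{eq:model}, $F_i$ has mean zero given the design and the curves of the other subjects. Also $Z_i(A_i,B_i)=\sum_{r,r'\ne i}Z_i(U_s^{(r)},U_t^{(r')})$, and each term involves at most three subjects. Lemma~\ref{lem:orth} gives $\E_T|\sum_iF_i|^2\le3\sum_i\E_T|F_i|^2$. Now
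\[
F_i=Z_i(A_i-R_s,B_i)+Z_i(R_s,B_i-R_t)+\{Z_i(R_s,R_t)-Z_i^0(R_s,R_t)\}.
\]
The first two terms have $\|\cdot\|_{T,2}$ norm $\lesssim\delta_n$ by \eqref{eq:product}. The third has unconditional mean square $\lesssim m^{-1}\E S_1^4$ by \eqref{eq:sampling}. Integrating over the designs in $\sE_n$, and then over $(s,t)$, proves the lemma.
\end{proof}

\section{Proof of Theorem 1}
\label{app:thm1}

\emph{Part (a).} Work on $\Omega_n$, with $n$ so large that $c_1\delta_n\le\lambda_{\kappa_0}/2$, and let $k\le\kappa_0$. By \eqref{eq:Omega} with $i=0$ and Weyl's inequality, $\hlam_k\ge\lambda_{\kappa_0}/2$. Define
\[
\psi_k=\hlam_k^{-1}\int_0^1R_s\,\hphi_k(s)\,ds .
\]
By \eqref{eq:eigen}, $\hphi_k$ is given at every point by the same formula with $U_s$ in place of $R_s$. Hence $\|\psi_k-\hphi_k\|\le c_1\delta_n/\hlam_k\le1$, and bilinearity gives the exact identity
\begin{equation}
\label{eq:identity}
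\bar\bg^{(k)}(\bbeta_0)=Z(\hphi_k,\hphi_k)=Z^0(\psi_k,\psi_k)+\hlam_k^{-2}\iint D(s,t)\hphi_k(s)\hphi_k(t)\,ds\,dt .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\max_{k\le\kappa_0}|\bar\bg^{(k)}(\bbeta_0)|\le4\|H\|+4\lambda_{\kappa_0}^{-2}\|D\|.
\]
Now \eqref{eq:main} follows from \eqref{eq:H} and Lemma~\ref{lem:key}. For the last sentence of (a), take $\kappa_0=k$.

\medskip
\emph{Part (b).} We first find the limits of the matrices in $\sQ$. On $\Omega_n$,
\[
\|(\sF-\lambda_k)\hphi_k\|\le\|\widehat R-R\|+|\hlam_k-\lambda_k|\le2c_1\delta_n .
\]
By (A6), $\lambda_k$ is a simple isolated eigen-value, so the component of $\hphi_k$ orthogonal to $\phi_k$ has norm $\lesssim\delta_n$. The scores do not depend on the sign of $\hphi_k$, and we choose it so that $\|\hphi_k-\phi_k\|\lesssim\delta_n$. The function $\phi_k$ is bounded by $\sup|R|/\lambda_k$, and
\[
\hlam_k(\hphi_k-\phi_k)=\int_0^1(U_s-R_s)\hphi_k(s)\,ds+\int_0^1R_s\,(\hphi_k-\phi_k)(s)\,ds+(\lambda_k-\hlam_k)\phi_k .
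\]
Thus \eqref{eq:Omega} gives $\max_i\|\hphi_k-\phi_k\|_i\lesssim\delta_n$.

Let $\widehat\bzeta_i$ collect $\langle\bx_i,\hphi_k\rangle_i$ and $\langle e_i,\hphi_k\rangle_i$ for $k\le\kappa_0$, and let $\bzeta_i$ collect $\bM_{ik}$ and $\eta_{ik}$. On $\Omega_n$ both have norm $\lesssim S_i$. For a monomial $\pi$ of degree at most four, the preceding bound and \eqref{eq:sampling} yield
\[
\E\{|\pi(\widehat\bzeta_i)-\pi(\bzeta_i)|;\Omega_n\}\lesssim\E\{(1+S_i)^3|\widehat\bzeta_i-\bzeta_i|;\Omega_n\}\lesssim\delta_n+m^{-1/2}.
\]
By the law of large numbers, $n^{-1}\sum_i\pi(\widehat\bzeta_i)\to\E\pi(\bzeta_1)$ in probability. We have $\bg_i(\bbeta_0+\bd)=\bg_i(\bbeta_0)-\bG_i\bd$, where the entries of $\bg_i(\bbeta_0)$ and $\bG_i$ are quadratic monomials in $\widehat\bzeta_i$. Consequently $\bar\bG\to\bG$ in probability. Likewise, $\widehat\bC(\bbeta_0+\bd)$ is a quadratic polynomial in $\bd$ whose coefficients converge in probability, the constant term to $\bC_0$.

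Now we use (A7). If $\bG\bv=0$, then $\bM_{11}^\tp\bv=0$ almost surely, so $(\bv^\tp,0,\dots,0)^\tp$ is a null vector of $\bC_0$ and $\bv=0$. Hence the smallest singular value $\sigma_n$ of $\bar\bG$ has a positive limit in probability. By part (a), $\sQ(\bbeta_0)=O_P(1)$. When $\sQ(\bbeta_0)$ is finite, every $\bd$ with $\sQ(\bbeta_0+\bd)\le\sQ(\bbeta_0)$ satisfies
\[
n|\bar\bg(\bbeta_0)-\bar\bG\bd|^2\le\sQ(\bbeta_0)\operatorname{tr}\widehat\bC(\bbeta_0+\bd)\le V_n^2(1+|\bd|)^2,
\]
where $V_n=O_P(1)$ is non-negative and does not depend on $\bd$. Taking square roots,
\[
(\sigma_n-V_n/\sqrt n)\,|\bd|\le|\bar\bg(\bbeta_0)|+V_n/\sqrt n .
\]
All such $\bd$ therefore lie in a closed ball about zero of radius $O_P(n^{-1/2})$. With probability tending to one, $\widehat\bC(\bbeta_0+\bd)$ is invertible throughout this ball. Then $\sQ(\bbeta_0+\bd)$ is continuous on the ball and attains its global minimum there. \qed

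\section{Proof of Theorem 2}
\label{app:thm2}

The bounds on $\|\psi_k-\hphi_k\|$ and $\|\hphi_k-\phi_k\|$ above did not use (A7), and they give $\|\psi_k-\phi_k\|\lesssim\delta_n$ on $\Omega_n$. By \eqref{eq:identity}, \eqref{eq:H} and Lemma~\ref{lem:key}, on $\Omega_n$,
\[
|\bar\bg^{(k)}(\bbeta_0)-Z^0(\phi_k,\phi_k)|\lesssim\delta_n\|H\|+\|D\|=o_P(n^{-1/2}).
\]
This is \eqref{eq:expansion}. By the central limit theorem, $\bY_n=\sqrt n\,\bar\bg(\bbeta_0)\xrightarrow{d}N(0,\bC_0)$.

Assume (A7). Let $q_n(\bu)=(\bY_n-\bG\bu)^\tp\bC_0^{-1}(\bY_n-\bG\bu)$, which is minimized at $\bu^*=\bSigma\bG^\tp\bC_0^{-1}\bY_n$. The limits of $\bar\bG$ and $\widehat\bC$ show that $\sQ(\bbeta_0+\bu_n/\sqrt n)=q_n(\bu_n)+o_P(1)$ for any $\bu_n=O_P(1)$. Apply this to $\bu^*$ and to $\widehat\bu=\sqrt n(\widehat\bbeta-\bbeta_0)$. Since $\widehat\bbeta$ minimizes $\sQ$,
\[
(\widehat\bu-\bu^*)^\tp\bSigma^{-1}(\widehat\bu-\bu^*)=q_n(\widehat\bu)-q_n(\bu^*)\le o_P(1).
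\]
Hence $\widehat\bu=\bu^*+o_P(1)\xrightarrow{d}N(0,\bSigma)$. \qed

\section{Proof of Remark \ref{rem:resid}}
\label{app:resid}

For a fixed $\bv\in[-1,1]^p$, define $U^\bv$ and $D^\bv$ by putting $e_i-r_n\bx_i^\tp\bv$ in place of $e_i$ in \eqref{eq:U}. The truncation and the forms $Z$ and $Z^0$ are unchanged. The new process involves only subject $i$ and is bounded by a constant times $S_i$. By \eqref{eq:model}, its second-moment kernel is $R+O(r_n^2)$. The proofs of Lemmas~\ref{lem:cov} and \ref{lem:key} therefore give the same bounds for $U^\bv-R$ and $D^\bv$, with $\delta_n+r_n^2$ in place of $\delta_n$.

Both $U^\bv-R$ and $D^\bv$ are polynomials in $\bv$ of degree at most four. By Lagrange interpolation, each is a linear combination of its values on the finite grid $\{0,\pm\frac12,\pm1\}^p$, with coefficients bounded on $[-1,1]^p$. So the inequality in \eqref{eq:Omega} and Lemma~\ref{lem:key} hold, with larger constants, for the suprema over $\bv$ of the norms involved. On the event $|\widetilde\bbeta-\bbeta_0|\le r_n$, take $\bv=(\widetilde\bbeta-\bbeta_0)/r_n$. The proofs of the two theorems use no other bounds on the smoother, so they apply unchanged. \qed

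\end{document}
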